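# Solving Fixed Point and Variational Inequality Problems in Hilbert Space at Rates Set by Metric Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the size of a convex set in a Hilbert space governs the number of function evaluations needed to approximate a fixed point. Let $e_k(K)$ be the infimum of the radii for which $2^k$ balls cover $K$. We prove three results.

(i) On every known bounded, closed, convex set $K$, $O(k)$ evaluations give a residual $O(e_k(K)/k)$, with absolute constants. This holds for nonexpansive self-maps and for monotone variational inequalities with a normalized Lipschitz constant.

(ii) For every compact convex set whose numbers $e_k$ decay with a finite exponent $s\ge 1/2$, the best convergence exponent of deterministic methods is exactly $1+s$.

(iii) If a nonexpansive map has unknown range and a fixed point within distance $R$ of the starting point, a single averaging scheme with real weights reaches residual $\epsilon$ in $O(k\log^5(2R/\epsilon))$ evaluations whenever the convex hull of the range has $e_k\le\epsilon\le R$. Over ranges with $e_k\le k^{-s}$, the best deterministic exponent is $\max(1,s)$.

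All bounds count evaluations, not arithmetic operations.

**Key Words:** Fixed Point Problems, Variational Inequalities, Averaging Schemes, Nonexpansive Maps, Metric Entropy.

## 1 Introduction

Many equilibrium and optimization models lead to the problem

$$FP(T,K):\quad\text{find } x^*\in K \text{ with } T(x^*)=x^*,$$

in which $K$ is a closed convex set and $T:K\to K$ is nonexpansive. We measure the quality of a point by its residual $\|x-T(x)\|$.

Magnanti and Perakis [14] studied the iteration $x_{j+1}=x_j+a_j(T(x_j)-x_j)$, with a step size chosen by optimizing a potential. They closed by asking whether it would be better to average $x_1,T(x_1),\dots,T(x_j)$ and let a potential determine all of the weights. Two familiar examples show what such a scheme has to overcome.

**Example:**

1. Let $T$ rotate the unit disk by the angle $N^{-1/2}$, and start on the boundary. The line through $x$ and $T(x)$ has distance $\|x\|\cos(N^{-1/2}/2)$ from the origin. After $N$ steps with arbitrary step sizes, the residual is therefore still of order $N^{-1/2}$.
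2. Let $T(x)=\min(x+\frac1{N+1},1)$ on $[0,1]$, and start at $0$. After $N$ evaluations, every average with nonnegative weights still has residual $\frac1{N+1}$.

Thus a rate better than $1/N$ requires both memory and weights of either sign.

The best possible rate is well understood in two extreme cases. If we know only that a solution lies within distance $R$, then Halpern's iteration [8] gives residual $O(R/N)$ [11], and this is optimal [20]. The same order is attainable for Lipschitz monotone variational inequalities [4]. In dimension $n$, cutting planes need $O(n\log(R/\epsilon))$ evaluations [9], which is optimal at high accuracy up to a factor $\log n$ [6].

Sets of smooth or monotone functions, and their fine discretizations, fall between these extremes. Their dimension is large or infinite, yet they are much smaller than balls. For linear equations, compactness is known to accelerate Krylov methods [19], but that theory rests on spectra. For nonlinear problems, recent work treats feasible sets and smoothness measured in mismatched norms [12]. We claim no priority for the special cases of $\ell_p$ balls and simplices.

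This paper gives a bound for every bounded convex set. To our knowledge, it is the first that contains both extreme cases and has the optimal exponent on every sufficiently compact set. We also determine how much of the gain survives when the method does not know the set. The scheme for that case is an averaging scheme whose real weights all come from a potential, so it answers the question in [14].

**TABLE I.** Worst-case residual after $N$ evaluations of a nonexpansive map whose range lies in a convex set with $e_k\le k^{-s}$. The lower bounds are for deterministic methods.

| Methods | Best rate | Source |
|---|---|---|
| Nonnegative weights | $N^{-1}$ | [11] and the example above |
| Arbitrary, set unknown | $N^{-\max(1,s)}$, up to logarithms | Theorems 2 and 4 |
| Arbitrary, set known | $N^{-1-s}$ | Theorems 1 and 3 |

### 1.1 Preliminaries: Residuals, Entropy and Anchors

Throughout, $H$ is a real Hilbert space, $\Pr_K$ is the projection onto $K$, and $B(c,R)$ is a closed ball. We write $\omega_k$ for the volume of the unit ball of $\mathbb R^k$, and $a_+=\max(a,0)$. The letter $C$ denotes absolute constants that may change from line to line.

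The variational inequality problem is

$$VI(f,K):\quad\text{find } x^*\in K \text{ with } \langle f(x^*),x-x^*\rangle\ge0 \text{ for all } x\in K.$$

The map $f$ is *$\mu$-strongly monotone* if $\langle f(x)-f(y),x-y\rangle\ge\mu\|x-y\|^2$, and *monotone* if this holds with $\mu=0$. A Lipschitz monotone problem has a solution when $K$ is bounded, and has a unique solution when $\mu>0$. We use the natural residual

$$\operatorname{res}(x)=\|x-\Pr\nolimits_K(x-f(x))\|.$$

If $T:K\to K$ is nonexpansive, then $f=I-T$ is monotone and 2-Lipschitz, and $\operatorname{res}(x)=\|x-T(x)\|$.

**Definition 1:** The *entropy number* $e_k(K)$ is the infimum of the radii $r$ for which $2^k$ balls of radius $r$ cover $K$.

**Definition 2:** $\mathcal E_N(K)$ is the infimum, over deterministic methods that know $K$ and make $N$ evaluations, of the worst residual of the output over all nonexpansive maps $T:K\to K$.

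Both of our schemes proceed in stages, each of which adds an anchor to the problem. This device is the recursive regularization of Allen-Zhu [1], used for monotone problems in [5].

**Lemma 1:** *Let $f$ be monotone and $M$-Lipschitz on $K$, and let $x_0^*$ solve $VI(f,K)$. Take numbers $\mu_i>0$, radii with $R_{i+1}\le R_i/2$, and points $c_i\in K$. Let $x_i^*$ solve $VI(g_i,K)$, where*

$$g_i(x)=f(x)+\sum_{l=1}^i\mu_l(x-c_l).$$

*If $\|c_i-x_{i-1}^*\|\le R_i$, then $x_i^*\in B(c_i,R_i)$. If this hypothesis holds for $i=1,\dots,L+1$, then*

$$\operatorname{res}(c_{L+1})\le2\sum_{i=1}^L\mu_iR_i+(2+M)R_{L+1}.\tag{1}$$

**Proof:** Adding the inequalities that define $x_{i-1}^*$ and $x_i^*$, and using monotonicity, gives $\langle x_i^*-c_i,x_{i-1}^*-x_i^*\rangle\ge0$. Hence

$$\|x_i^*-c_i\|^2+\|x_i^*-x_{i-1}^*\|^2\le\|x_{i-1}^*-c_i\|^2\le R_i^2.$$

It follows that $\|x_L^*-c_i\|\le\sum_{l=i}^LR_l\le2R_i$. Since $x_L^*=\Pr_K(x_L^*-g_L(x_L^*))$, we obtain $\operatorname{res}(x_L^*)\le2\sum_i\mu_iR_i$. Finally, $\operatorname{res}$ is $(2+M)$-Lipschitz. Q.E.D.

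The task of stage $i$ is therefore to locate $x_i^*\in B(c_i,R_i)$ to within $R_{i+1}$.

Section 2 develops a potential for this task. Section 3 applies it to known and unknown sets. Section 4 proves the lower bounds, and Section 5 lists open questions.

## 2 Potentials Involving All Past Evaluations: The General Case

### 2.1 The Framework

Fix a polytope $P\subset H$ and a scale $\lambda>0$. Given affine functions $\ell_1,\ell_2,\dots$, which will record the evaluations, set

$$U_j(z)=\frac{\operatorname{dist}(z,P)^2}{2\lambda^2}+\sum_{i=1}^j\ell_i(z)_+ .$$

Let $E$ be a subspace of finite dimension $n$ that contains $P$ and the gradients of the $\ell_i$. Among probability densities on $E$, the density $\nu_j\propto e^{-U_j}$ minimizes the expected value of $U_j$ minus the entropy. We use its mean and the normalized optimal value,

$$z_j=\int_E z\,\nu_j(z)\,dz,\qquad \Phi_j=-\log\Big[(2\pi\lambda^2)^{-n/2}\int_Ee^{-U_j(z)}dz\Big].$$

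Enlarging $E$ only adds an independent centered Gaussian factor. Thus $z_j$ and $\Phi_j$ do not depend on $E$, and in each proof we may take $E$ to contain any finite set of vectors.

**Framework.** At step $j$, compute $z_{j-1}$ and choose an affine function satisfying

$$\ell_j(z_{j-1})\ge1.\tag{2}$$

This is a softened center of gravity method [18]. The depth of a posterior mean has been used in a similar way in learning theory [7]. Up to scaling, $e^{-\Phi_0}$ is the Wills functional of $P$. See [25] and [17] for its relation to Gaussian processes and covering numbers.

We use two known facts about a random vector $Y$ with density proportional to $e^{-U}$, where $U$ is convex.

- **Grünbaum's inequality** [13]. Every closed halfspace containing $\mathbb EY$ has probability at least $1/e$.
- **The Brascamp–Lieb inequality** [3]. If $U-\|\cdot\|^2/(2\lambda^2)$ is convex, then the covariance of $Y$ is at most $\lambda^2I$. Applying this to the exponential tilts of $Y$ and integrating twice gives $\mathbb Ee^{\langle a,Y-\mathbb EY\rangle}\le e^{\lambda^2\|a\|^2/2}$.

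**Lemma 2:** *Under condition (2):*

*a. $\Phi_j-\Phi_{j-1}\ge1/4$.*

*b. If $P=\{c\}$, then $\|z_j-z_{j-1}\|\le3\lambda(\Phi_j-\Phi_{j-1})$.*

*c. If $P=\{c\}$, then $\|z_j-c\|^2\le2\lambda^2(U_j(z)+j)$ for every $z\in H$.*

**Proof:** Write $d=\Phi_j-\Phi_{j-1}$.

a. The set $\{\ell_j\ge1\}$ has $\nu_{j-1}$-measure at least $1/e$. Therefore

$$e^{-d}=\int e^{-(\ell_j)_+}\nu_{j-1}\le1-\frac{1-1/e}{e}<e^{-1/4}.$$

b. We have $\nu_j\le e^d\nu_{j-1}$. Jensen's inequality and the exponential bound above give

$$\langle a,z_j-z_{j-1}\rangle\le d+\lambda^2\|a\|^2/2\quad\text{for all } a.$$

Hence $\|z_j-z_{j-1}\|\le\lambda\sqrt{2d}$, which is at most $3\lambda d$ by part a.

c. Translate so that $c=0$, and let $E$ be the span of the first $j$ gradients. Projecting $z$ onto $E$ does not increase $U_j(z)$, so assume $z\in E$. For $Y\sim\nu_j$, convexity and integration by parts give

$$U_j(z_j)\le\mathbb EU_j(Y)\le U_j(z)+\mathbb E\langle\nabla U_j(Y),Y-z\rangle=U_j(z)+\dim E.$$

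Since $U_j(z_j)\ge\|z_j\|^2/(2\lambda^2)$, the claim follows. Q.E.D.

Part a shows that the potential grows at a constant rate. We next bound it from above. Let $\psi(a)=\mathbb E(a+\xi)_+$, where $\xi$ is a standard normal variable. This function is increasing, with $\psi(2)<2.01$ and $\psi(-3)<0.001$.

**Lemma 3:** *Let $X$ be a finite-dimensional subspace and let $\beta\ge0$. Suppose the gradient $a_j$ of each $\ell_j$ satisfies*

$$\lambda^2\big(\|\Pr\nolimits_{X^\perp}a_j\|^2+e^{-2\beta}\|\Pr\nolimits_Xa_j\|^2\big)\le1.$$

*Then, for every $z\in H$,*

$$\Phi_N\le\frac{\operatorname{dist}(z,P)^2}{2\lambda^2}+\beta\dim X+\sum_{j=1}^N\psi(\ell_j(z)).$$

**Proof:** Take $E$ to contain $z$ and $X$, and put $p=\Pr_Pz$. Let $q_0$ be the Gaussian law on $E$ with mean $p$ and covariance $\lambda^2I$. Let $q$ be the Gaussian law with mean $z$ and covariance $\lambda^2(\Pr_{X^\perp}+e^{-2\beta}\Pr_X)$.

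Since $\operatorname{dist}(y,P)\le\|y-p\|$, Jensen's inequality gives

$$\Phi_N\le-\log\int e^{-\sum_j(\ell_j)_+}dq_0\le\int\log\frac{dq}{dq_0}\,dq+\sum_j\int(\ell_j)_+\,dq.$$

The first integral on the right equals

$$\frac{\|z-p\|^2}{2\lambda^2}+\Big(\beta+\frac{e^{-2\beta}-1}2\Big)\dim X.$$

Under $q$, the variable $\ell_j$ is normal with mean $\ell_j(z)$ and variance at most one. Its positive part therefore has mean at most $\psi(\ell_j(z))$. Q.E.D.

Together, Lemmas 2 and 3 will force every candidate solution to lie near a fixed fraction of the trial points. A convex set of candidates with this property is small.

**Lemma 4:** *Let $Z$ be convex, let $x_1,\dots,x_N\in H$, and let $\rho>0$. Suppose that every $z\in Z$ satisfies:*

*i. $\ell_j(z)\le2$ for all $j$;*

*ii. $\ell_j(z)\le-3$ whenever $\|x_j-z\|>\rho/40$;*

*iii. $\sum_j\psi(\ell_j(z))\ge N/9$.*

*Then $\operatorname{diam}Z\le\rho$.*

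**Proof:** Let $n(z)$ count the indices with $\|x_j-z\|\le\rho/40$. Then $N/9\le2.01\,n(z)+0.001N$, so $n(z)>N/20$.

If $\operatorname{diam}Z>\rho$, then a segment in $Z$ contains 20 points at mutual distances greater than $\rho/20$. Their index sets are disjoint and together have more than $N$ elements, which is impossible. Q.E.D.

### 2.2 The Initial Value of the Potential

Grünbaum's inequality requires a convex set $P$, whereas an entropy bound supplies only a finite net. The next lemma shows that passing to the convex hull of the net costs little. It is a relative of the geometric lemma of Milman and Szarek [16], and its proof iterates Maurey's sampling argument.

We call $S\subseteq Q$ a *$t$-net* of $Q$ if every point of $Q$ lies within distance $t$ of $S$.

**Lemma 5:** *Let $Q\subseteq B(c,R)$ be convex, and let $S$ be a finite $t$-net of $Q$, with $0<t\le R$. Put $J=\lceil2\log_2(R/t)\rceil$. For $P=\operatorname{conv}S$,*

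$$-\Phi_0\le\log(2|S|^3)+\frac{(J+6)^2t^2}{2\lambda^2}.$$

**Proof:** Let $\pi$ send each point of $Q$ to a nearest point of $S$. Let $D$ consist of the vectors

$$\frac{a+b}2-\pi\Big(\frac{a+b}2\Big)\quad(a,b\in S)\qquad\text{and}\qquad t\,\frac{a-b}{\|a-b\|}\quad(a,b\in S,\ a\ne b).$$

Then $0\in D\subseteq B(0,t)$ and $|D|\le2|S|^2$. We claim that

$$P\subseteq S+(J+6)\operatorname{conv}D.\tag{3}$$

Write $z\in P$ as the mean of an $S$-valued random variable $Y_0$. Define $Y_{j+1}=\pi((Y_j+Y_j')/2)$, where $Y_j'$ is an independent copy of $Y_j$. Then $\mathbb EY_j-\mathbb EY_{j+1}\in\operatorname{conv}D$, so

$$z-\mathbb EY_J\in J\operatorname{conv}D.$$

The quantities $\sigma_j=(\mathbb E\|Y_j-\mathbb EY_j\|^2)^{1/2}$ satisfy $\sigma_0\le R$ and $\sigma_{j+1}\le\sigma_j/\sqrt2+t$. Hence

$$\sigma_J\le t+\frac{t}{1-1/\sqrt2}<5t.$$

For $s=\pi(\mathbb EY_J)$ we obtain $\mathbb E\|Y_J-s\|\le6t$. Each value of $Y_J-s$ is $\|Y_J-s\|/t$ times an element of $D$. Thus $\mathbb EY_J-s\in6\operatorname{conv}D$, which proves (3).

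Put $D'=(J+6)D$. For $y\in\operatorname{conv}D'$ and any $w$,

$$e^{-\|w-y\|^2/(2\lambda^2)}\le e^{-\|w\|^2/(2\lambda^2)}\sum_{d\in D'}e^{\langle w,d\rangle/\lambda^2}.$$

By (3), $e^{-U_0(z)}$ is at most the sum over $s\in S$ of the right side at $w=z-s$. Integrating gives

$$e^{-\Phi_0}\le|S|\sum_{d\in D'}e^{\|d\|^2/(2\lambda^2)},$$

which implies the lemma. Q.E.D.

## 3 Potentials Involving All Past Evaluations: Two Schemes

### Scheme I: The Set Is Known

We first convert two evaluations into a direction that makes an acute angle with the error. The construction is the extragradient cut, as in [23].

**Lemma 6:** *Let $g$ be 4-Lipschitz and $\mu$-strongly monotone on $K$, with $0<\mu\le1$, and let $x^*$ solve $VI(g,K)$. For any $x\in H$, two evaluations of $g$ in $K$ give a unit vector $u$ with*

$$\langle u,x-x^*\rangle\ge\theta\|x-x^*\|,\qquad\theta=\sqrt\mu/6.$$

**Proof:** Put

$$\bar x=\Pr\nolimits_Kx,\qquad y=\Pr\nolimits_K\big(x-\tfrac18g(\bar x)\big),\qquad w=x-y-\tfrac18\big(g(\bar x)-g(y)\big).$$

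Let $a=\|x-y\|$ and $b=\|y-x^*\|$. Since $\|\bar x-y\|\le a$, we have $\|w-(x-y)\|\le a/2$. Therefore $\|w\|\le3a/2$ and $\langle w,x-y\rangle\ge a^2/2$.

The projection inequality for $y$ and strong monotonicity give

$$\langle w,y-x^*\rangle\ge\tfrac18\langle g(y),y-x^*\rangle\ge\mu b^2/8.$$

Consequently,

$$\langle w,x-x^*\rangle\ge\frac{a^2}2+\frac{\mu b^2}8\ge\frac{\sqrt\mu}4a(a+b)\ge\theta\|w\|\,\|x-x^*\|.$$

Take $u=w/\|w\|$. If $w=0$, then $a=b=0$ and any unit vector works. Q.E.D.

**One stage of Scheme I.** Suppose that $x^*\in Q=K\cap B(c,R)$ and that the desired accuracy is $\rho$. Choose a finite $t$-net $S$ of $Q$ with $t\le R$. Run the framework for $N$ steps with

$$P=\operatorname{conv}S,\qquad\lambda=\frac{\theta\rho}{160},\qquad x_j=z_{j-1},\qquad\ell_j(z)=1-\frac{\langle u_j,x_j-z\rangle}\lambda,$$

where $u_j$ comes from Lemma 6 at $x_j$. Return any point of

$$Z=\{z\in Q:\ \langle u_j,x_j-z\rangle\ge\theta\|x_j-z\|\text{ for all }j\}.$$

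**Proposition 1:** *The stage returns a point of $K$ within distance $\rho$ of $x^*$ once*

$$N\ge C\Big(1+\log|S|+\frac{t^2\log^2(2R/t)}{\mu\rho^2}\Big).\tag{4}$$

**Proof:** Condition (2) holds. The set $Z$ is convex, contains $x^*$, and satisfies conditions i and ii of Lemma 4.

For $z\in Z$, Lemma 2a and Lemma 3 with $X=\{0\}$ give

$$\sum_j\psi(\ell_j(z))\ge\frac N4+\Phi_0-\frac{t^2}{2\lambda^2}.$$

By Lemma 5 and (4), the right side is at least $N/9$. Lemma 4 now gives $\operatorname{diam}Z\le\rho$. Q.E.D.

Simply halving the radius at each stage would lose logarithmic factors. We avoid them by shrinking large radii much faster, and by showing that all stages share one entropy budget.

**Theorem 1:** *Let $K\subset H$ be nonempty, bounded, closed and convex, and let $k\ge1$. There is a deterministic method that, for every monotone 2-Lipschitz map $f:K\to H$, makes at most $Ck$ evaluations and returns $x\in K$ with*

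$$\operatorname{res}(x)\le C\,\frac{e_k(K)}k.$$

*In particular, $\mathcal E_{Ck}(K)\le Ce_k(K)/k$ for an absolute integer $C$.*

**Proof:** If $e_k(K)=0$, then $K$ is a point. Otherwise rescale so that $e_k(K)=1/2$. Replacing $f(x)$ by $f(rx)/r$ preserves the hypotheses. Now $2^k$ unit balls cover $K$. Hence $\operatorname{diam}K\le2^{k+1}$, and

$$\text{a subset of } K \text{ with mutual distances greater than 2 has at most } 2^k \text{ points.}\tag{5}$$

We apply Lemma 1 with any $c_1\in K$. Stage $i$ uses Proposition 1 with $g=g_i$, $Q=K\cap B(c_i,R_i)$ and $\rho=R_{i+1}$, and returns $c_{i+1}$.

*Coarse stages.* Let $q\ge0$ be the least integer for which $R_1=2^{8(8/7)^q}\ge2^{k+1}$. For $i=1,\dots,q$, set

$$R_{i+1}=R_i^{7/8},\qquad\mu_i=\frac{R_i^{-5/4}}k,\qquad t_i=4R_i^{1/8}.$$

Let $S_i$ be a maximal subset of $K\cap B(c_i,R_i)$ with mutual distances greater than $t_i$. It is a $t_i$-net, and it is finite by (5). Note that $t_i\le R_i$, $R_{i+1}\le R_i/2$ and $R_{q+1}=2^8$.

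*Fine stages.* For $i=q+1+j$, with $j=0,\dots,\lfloor\log_2k\rfloor$, set

$$R_i=2^84^{-j},\qquad R_{i+1}=R_i/4,\qquad\mu_i=\frac{2^{j-1}}k,\qquad S_i=\{c_i\},\qquad t_i=R_i.$$

*Accuracy.* The $\mu_i$ sum to at most one in each group of stages. Every $g_i$ is therefore 4-Lipschitz and $\mu_i$-strongly monotone, as Lemma 6 requires. Moreover,

$$\sum_i\mu_iR_i\le\frac1k\Big(\sum_{i\le q}R_i^{-1/4}+2^8\Big)\le\frac Ck,$$

and the final radius is at most $2^8/k^2$. By (1), the final residual is at most $C/k$.

*Cost.* By (4), fine stage $j$ costs at most $Ck2^{-j}$ evaluations. Coarse stage $i$ costs at most

$$C\big(1+\log|S_i|+kR_i^{-1/4}\log^2R_i\big).$$

Since $q\le Ck$ and $\sum_{i\le q}R_i^{-1/4}\log^2R_i\le C$, it remains to prove that

$$\sum_{i\le q}\log_2|S_i|\le21k.\tag{6}$$

Let $I$ be a residue class modulo 21 in $\{1,\dots,q\}$. Because $(7/8)^{21}<1/16$, we have $R_l\le R_i^{1/16}$ whenever $i<l$ both lie in $I$. The weights $a_i=R_i^{-1/16}$ therefore satisfy

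$$\sum_{i\in I}a_i\le2^{-1/2}+2^{-8}+2^{-128}+\cdots<1.$$

For each choice of $s_i\in S_i$, $i\in I$, convexity places the point

$$\Big(1-\sum_{i\in I}a_i\Big)c_1+\sum_{i\in I}a_is_i$$

in $K$. If two choices first differ at index $i$, then the corresponding points have distance at least

$$a_it_i-\sum_{l\in I,\ l>i}2a_lR_l\ge4R_i^{1/16}-2R_i^{1/16}>2.$$

By (5), $\prod_{i\in I}|S_i|\le2^k$. Summing over the 21 classes gives (6). Q.E.D.

**Remarks:**

1. If $K\subseteq B(c,R)$, then $e_k\le R$, and Theorem 1 recovers the order $R/N$.
2. If in addition $\dim K=n$, then $e_k\le3R\,2^{-k/n}$. We obtain $O(n\log(2+R/(n\epsilon)))$ evaluations, which recovers the cutting plane bound.
3. The nonincreasing functions from $[0,1]$ to $[0,1]$ form a convex set in $L^2$ with $e_k\le C/k$ [2]. On this set the residual is $O(N^{-2})$.
4. On a Sobolev ball of smoothness $m$ in $L^2([0,1]^d)$, we have $e_k=O(k^{-m/d})$ [2]. The residual is $O(N^{-1-m/d})$. The map need not be differentiable.

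### Scheme II: The Set Is Unknown

Now let $T:H\to H$ be $\Lambda$-Lipschitz, with $\Lambda\ge1$, and suppose that $I-T$ is monotone. Such maps are called nonexpansive-nonexpansive in [14] and pseudocontractive elsewhere. They include all nonexpansive maps. A nonexpansive self-map of $K$ is covered by composing it with $\Pr_K$.

The scheme receives a point $x_0$, a bound $R$ on its distance to a fixed point, the constant $\Lambda$, and a tolerance $0<\epsilon\le R$. It receives no information about the range of $T$.

We apply Lemma 1 with $K=H$, $f=I-T$, $c_1=x_0$, and

$$L=\lceil\log_2(8\Lambda R/\epsilon)\rceil,\qquad R_i=2^{1-i}R,\qquad\mu_i=\frac\epsilon{4LR_i}.$$

If all $L$ stages succeed, then (1) gives a residual of at most $\epsilon$.

**Stage $i$ of Scheme II, with budget $N$.** Set $P=\{c_i\}$ and

$$\lambda=\frac{9R_i}{\sqrt N},\qquad\beta=7L,\qquad\Delta=6\beta\lambda,\qquad\gamma=\frac{\mu_iR_i^2}{32000},\qquad\delta=\frac\gamma\Delta.$$

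Maintain an affine subspace $V$, initially the affine hull of $c_1,\dots,c_i$. For $j=1,\dots,N$:

1. If $\operatorname{dist}(z_{j-1},V)>\Delta$, enlarge $V$ to contain $z_{j-1}$.
2. Evaluate $T$ at $x_j=\Pr_Vz_{j-1}$. If $\operatorname{dist}(T(x_j),V)>\delta$, enlarge $V$ to contain $T(x_j)$ and repeat this step.
3. Set $\ell_j(z)=2-\langle g_i(x_j),x_j-z\rangle/\gamma$.

Return as $c_{i+1}$ the point nearest to $c_i$ in the closed convex set

$$Z=\{z\in B(c_i,R_i):\ \langle g_i(x_j),x_j-z\rangle\ge\mu_i\|x_j-z\|^2\text{ for all }j\}.$$

The complete scheme runs the $L$ stages with $N=1,2,4,\dots$. It abandons a run if a stage would exceed $2N$ evaluations or if $Z$ is empty. It checks the residual after each completed run and stops when that residual is at most $\epsilon$.

This is an averaging scheme with real weights. Indeed, $z_j$ lies in $c_i+\operatorname{span}\{g_i(x_1),\dots,g_i(x_j)\}$, and $Z$ is invariant under projection onto the affine hull of the data. By induction, every evaluation point is an affine combination of $x_0$ and earlier values of $T$.

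**Theorem 2:** *Under the preceding assumptions, Scheme II returns a point with $\|x-T(x)\|\le\epsilon$ after at most $CkL^5$ evaluations, for every $k\ge1$ such that*

$$e_k(\operatorname{conv}T(H))\le\epsilon.$$

**Proof:** We show that a run succeeds whenever $N\ge CkL^4$. A run uses at most $2NL+1$ evaluations, so the theorem then follows by summing over the doubling budgets.

Consider stage $i$, and assume inductively that $\|c_i-x_{i-1}^*\|\le R_i$. Lemma 1 and strong monotonicity imply that $x_i^*\in Z$.

*The framework applies.* We have

$$g_i(x_j)=x_j-T(x_j)+\sum_{l\le i}\mu_l(x_j-c_l).$$

At the end of step 2, the component of this vector orthogonal to $V$ has norm at most $\delta$. The vector $x_j-z_{j-1}$ is orthogonal to $V$ and has norm at most $\Delta$. Hence $\ell_j(z_{j-1})\ge2-\delta\Delta/\gamma=1$, which is (2).

*Step 2 enlarges $V$ at most $k$ times.* We use a volume comparison from the theory of greedy approximation [10]. If there were $k+1$ enlargements, the added values of $T$ would span a $k$-dimensional simplex of volume greater than $\delta^k/k!$. This simplex is covered by $2^k$ balls of radius $2\epsilon$, so

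$$\delta^k/k!<(4\epsilon)^k\omega_k.$$

The bounds $k!\le k^k$ and $\omega_k\le(2\pi e/k)^{k/2}$ give $\delta<17\epsilon\sqrt k$. But $\delta$ is an absolute multiple of $\epsilon\sqrt N/L^2$, so this is impossible when $N\ge CkL^4$. In particular, the stage uses at most $N+k\le2N$ evaluations.

*The potential pays for step 1.* Here $\Phi_0=0$ and $z_0=c_i\in V$. Each enlargement in step 1 requires the mean to have moved more than $\Delta$ since it last lay in $V$. By Lemma 2b, its total path length is at most $3\lambda\Phi_N$. If $X$ is the direction space of the final $V$, then

$$\dim X\le L+k+\frac{3\lambda\Phi_N}\Delta=L+k+\frac{\Phi_N}{2\beta}.\tag{7}$$

*Lemma 3 applies to $X$.* The gradient of $\ell_j$ is $a_j=g_i(x_j)/\gamma$. Its component orthogonal to $X$ satisfies

$$\lambda\|\Pr\nolimits_{X^\perp}a_j\|\le\lambda\delta/\gamma=1/(6\beta)\le1/2.$$

Since $\ell_j(x_i^*)\le2$, Lemma 2c gives

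$$\|z_j-c_i\|^2\le R_i^2+6N\lambda^2=487R_i^2.$$

Because $c_i\in V$, it follows that $\|x_j-x_i^*\|\le24R_i$. The map $g_i$ is $2(\Lambda+\mu_i)$-Lipschitz and vanishes at $x_i^*$. Using $\Lambda/\mu_i\le L2^{L-1}$ and $L\ge3$, we obtain

$$\lambda\|a_j\|\le9\cdot48\cdot32000\,(1+\Lambda/\mu_i)\le e^{7L}/2.$$

Thus the hypothesis of Lemma 3 holds.

*Conclusion.* For $z\in Z$, Lemma 3 and (7) give

$$\Phi_N\le\frac N{162}+7L(L+k)+\frac{\Phi_N}2+\sum_j\psi(\ell_j(z)).$$

Since $\Phi_N\ge N/4$, the sum is at least

$$\frac N8-\frac N{162}-7L(L+k)\ge\frac N9$$

when $N\ge CkL^4$. By the choice of $\gamma$, conditions i and ii of Lemma 4 hold with $\rho=R_i/2$. Therefore $\|c_{i+1}-x_i^*\|\le R_{i+1}$, which completes the induction. Q.E.D.

**Remark:** If $e_k(\operatorname{conv}T(H))\le k^{-s}$ for all $k$ and $\epsilon\le1$, then Scheme II needs $O(\epsilon^{-1/s}L^5)$ evaluations. It does not need to know $s$, and the Lipschitz constant enters only through $L$.

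## 4 On the Optimality of the Rates

Both lower bounds use a resisting oracle for a shift map, in the tradition of [18] and [20]. We follow the shift by a projection onto the monotone sequences. This makes the range small without revealing new coordinates.

For $m\ge3$, define

$$M_m=\{y\in\mathbb R^m:1\ge y_1\ge\dots\ge y_m\ge0\},\qquad T_0(y)=\Pr\nolimits_{M_m}(1,y_1,\dots,y_{m-1}).$$

The map $T_0$ is nonexpansive and fixes $\mathbf 1=(1,\dots,1)$. Given $\eta>0$ and an isometry $U:\mathbb R^m\to H$ with columns $u_1,\dots,u_m$, put

$$T_U(x)=\eta\,UT_0(U^tx/\eta),\qquad F_U(x)=UU^tx-T_U(x).$$

Both $T_U$ and $I-F_U$ are nonexpansive. In particular, $F_U$ is monotone.

**Lemma 7:** *Let $X\subseteq H$ be a subspace of dimension at least $2m$. Consider a deterministic method that makes $m-2$ queries, receives $T_U(x)$ and $F_U(x)$ at each query $x$, and outputs $\hat x$. For some $U$ with range in $X$,*

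$$\|\hat x-T_U(\hat x)\|\ge\|F_U(\hat x)\|\ge\eta/\sqrt m.$$

**Proof:** Setting the final coordinates of a point of $M_m$ to zero keeps it in $M_m$. Hence, if $y$ is supported on the first $j-1$ coordinates, then $T_0(y)$ is supported on the first $j$.

After query $x_j$, choose $u_j\in X$ orthogonal to $x_1,\dots,x_j$ and $u_1,\dots,u_{j-1}$. All later columns will also be orthogonal to $x_j$, so the answers at $x_j$ depend only on $u_1,\dots,u_j$. Choose $u_{m-1}$ and $u_m$ orthogonal to the previous columns, the queries and $\hat x$.

The point $y=T_0(U^t\hat x/\eta)$ lies in $M_m$ and has $y_m=0$. Thus $T_0(y)=(1,y_1,\dots,y_{m-1})$, and the coordinates of $T_0(y)-y$ sum to one. By nonexpansiveness,

$$\|F_U(\hat x)\|=\eta\|U^t\hat x/\eta-y\|\ge\eta\|y-T_0(y)\|\ge\eta/\sqrt m.$$

Finally, $F_U(\hat x)$ is an orthogonal projection of $\hat x-T_U(\hat x)$. Q.E.D.

### 4.1 Known Sets

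**Definition 3:** The *volume number* of $K$ is

$$v_k(K)=\sup_\Pi\big(\operatorname{vol}_k(\Pi K)/\omega_k\big)^{1/k},$$

where $\Pi$ ranges over orthogonal projections of rank $k$.

A volume comparison gives $v_k\le2e_k$. We need two results from convex geometry.

**Fact A** (Urysohn; Dvoretzky and Milman). *There is an absolute constant $\kappa_0>0$ with the following property. Let $Q\subset\mathbb R^k$ be compact and convex, with $0\in Q\subseteq B(0,\rho)$ and $\operatorname{vol}Q\ge v^k\omega_k$. For every integer $1\le d\le\kappa_0k(v/\rho)^2$, some orthogonal projection of $Q$ of rank $d$ contains the $d$-dimensional ball of radius $\kappa_0v$ about the origin.*

Indeed, Urysohn's inequality [21] gives $Q$ a Gaussian width $w\ge v\sqrt k/2$. By the Dvoretzky–Milman theorem [24, Section 11.3], a $d\times k$ Gaussian matrix $A$ satisfies $AQ\supseteq B(0,w/2)$ and $\|A\|\le4\sqrt k$ with positive probability. Project onto its row space.

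**Fact B** (Milman and Pisier [15]; see also [21, Chapter 9]). *Let $K\subset H$ be compact and convex, and let $a>1/2$. If $v_k(K)=O(k^{-a})$, then $e_k(K)=O(k^{-a'})$ for every $a'<a$.*

Fact B is usually stated for symmetric sets. The general case follows by applying it to $K-K$, since $v_k(K-K)\le4v_k(K)$ by the Rogers–Shephard inequality [22].

**Theorem 3:** *There is an absolute constant $\kappa>0$ with the following property. Let $K\subset H$ be bounded, closed and convex, and suppose $0<v\le v_k(K)$ and $r\ge e_k(K)$. Then*

$$\mathcal E_N(K)\ge\frac{\kappa v^2}{rN}\qquad\text{for }1\le N\le\kappa k(v/r)^2.$$

**Proof:** Choose $\Pi$ with $\operatorname{vol}(\Pi K)\ge(v/2)^k\omega_k$, and cover $K$ by $2^k$ balls of radius $2r$. The intersection $Q$ of $K$ with one of these balls satisfies

$$\operatorname{vol}(\Pi Q)\ge(v/4)^k\omega_k,\qquad\operatorname{diam}Q\le4r.$$

Translate so that $0\in Q$, and put $m=N+2$. If $\kappa$ is small enough, Fact A gives a subspace $X$ of dimension $2m$ such that $\Pr_XQ$ contains the ball of $X$ of radius $b=\kappa_0v/4$.

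Take $\eta=b/(2\sqrt m)$. For each $U$ with range in $X$, the map

$$T=\Pr\nolimits_Q\circ(I-F_U)$$

is a nonexpansive self-map of $K$, and one evaluation of $F_U$ determines one of $T$. By Lemma 7, for some $U$ the output $\hat x$ has $w=F_U(\hat x)$ with $\|w\|\ge b/(2m)$.

The point $p=\eta U\mathbf 1$ is a zero of $F_U$ and has norm $b/2$. Choose $z\in Q$ with

$$\Pr\nolimits_Xz=p-\frac b2\,\frac w{\|w\|}.$$

Let $y=T(\hat x)$ and $\epsilon=\|\hat x-y\|$. The projection inequality gives

$$\langle w,y-z\rangle\le\langle\hat x-y,y-z\rangle\le4r\epsilon.$$

On the other hand, monotonicity of $F_U$ gives

$$\langle w,y-z\rangle=\langle w,y-\hat x\rangle+\langle w,\hat x-p\rangle+\langle w,p-z\rangle\ge(b/2-\epsilon)\|w\|.$$

Thus either $\epsilon\ge b/4$ or $\epsilon\ge b^2/(32mr)$. Since $b\le4r$, the second bound holds in both cases. The theorem follows because $m\le3N$. Q.E.D.

**Remark:** If $v_k(K)$ and $e_k(K)$ both have order $k^{-s}$, then Theorems 1 and 3 show that $\mathcal E_N(K)$ has order $N^{-1-s}$, with no logarithmic gap. For every $s>0$, this applies to the ellipsoid with semiaxes $j^{-s}$.

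For sufficiently compact sets, no assumption on volumes is needed to identify the exponent.

**Corollary 1:** *Let $K\subset H$ be compact and convex, and put*

$$s=\sup\{a:e_k(K)=O(k^{-a})\}.$$

*If $1/2\le s<\infty$, then*

$$\sup\{a:\mathcal E_N(K)=O(N^{-a})\}=1+s.$$

**Proof:** Theorem 1 shows that the supremum is at least $1+s$.

Fix $0<\tau<1/4$. For all large $k$ we have $e_k\le k^{-s+\tau}$. Also $v_k\ge k^{-s-\tau}$ for infinitely many $k$, since otherwise Fact B would contradict the definition of $s$.

For these $k$, apply Theorem 3 with $r=k^{-s+\tau}$, $v=k^{-s-\tau}$ and $N=\lfloor\kappa k^{1-4\tau}\rfloor$. It gives $\mathcal E_N(K)\ge\kappa k^{-s-3\tau}/N$. The supremum is therefore at most $1+(s+3\tau)/(1-4\tau)$. Let $\tau$ tend to zero. Q.E.D.

### 4.2 Unknown Sets

**Theorem 4:** *For every $s>0$ there is $\kappa_s>0$ with the following property. Suppose $N\ge1$ and $\dim H\ge2N+4$. For every deterministic method making $N$ evaluations, there is a nonexpansive map $T:H\to H$ such that:*

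*i. $T$ has a fixed point in $B(0,1)$;*

*ii. $e_k(\operatorname{conv}T(H))\le k^{-s}$ for all $k\ge1$;*

*iii. the output has residual at least $\kappa_sN^{-\max(1,s)}$.*

**Proof:** Put $\sigma=\max(1,s)$, $m=N+2$ and $\eta=am^{1/2-\sigma}$, where $0<a\le1$ will depend only on $s$. Take $T=T_U$ from Lemma 7. The residual of the output is at least $am^{-\sigma}$, and the fixed point $\eta U\mathbf 1$ has norm at most one.

The range of $T$ lies in the convex set $\eta UM_m$. Identifying $M_m$ with step functions, the entropy bound for monotone functions [2] gives $e_k(M_m)\le C\sqrt m/k$. Hence, for $k\le m$,

$$e_k(\eta M_m)\le Ca\,m^{1-\sigma}/k\le Ca\,k^{-\sigma}.$$

For $k>m$, cover each of the $2^m$ balls in the covering for $k=m$ by $2^{k-m}$ smaller balls in $\mathbb R^m$. This gives

$$e_k(\eta M_m)\le Ca\,m^{-\sigma}2^{-k/m}\le C_sa\,k^{-\sigma},$$

with $C_s$ depending only on $s$. A small enough $a$ gives property ii. Q.E.D.

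For $s\ge1$, Theorem 2 matches this bound up to logarithmic factors. For $s\le1$, Halpern's iteration matches it [11]. This establishes the middle row of Table I.

## 5 Conclusions and Open Questions

Letting a potential choose all the averaging weights, with either sign, changes the exponent of convergence. Without knowledge of the range, the worst-case improvement over $1/N$ begins when the entropy exponent exceeds one. From that point on, knowing the set is worth a further factor of $N$, up to logarithms.

Several questions remain open.

- *Can the schemes be implemented efficiently?* We assumed exact means of log-concave densities, and Scheme I uses nets with up to $2^k$ points. Scheme II needs only explicit densities whose dimension is at most the number of evaluations.
- *What determines the rate on an individual set with $s<1/2$?* Theorems 1 and 3 still apply there, but entropy numbers and volume numbers can have different exponents.
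- *Which logarithmic factors in Theorem 2 are necessary?*
- *Do analogous laws hold for non-Euclidean norms?* Our potential relies on Gaussian measure and hence on the inner product.
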